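# Sharp thresholds for the risk-averse maximization of submodular payoffs with applications to maximal covering location problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of the expected value, over finitely many scenarios, of a concave increasing utility of an increasing submodular payoff, subject to a matroid or a knapsack constraint. The classical $1-1/e$ guarantee compares the computed solution with a lottery in which the entire optimal payoff is lost with probability $1/e$. This says little to a risk-averse decision maker. We consider a benchmark in which the losses are independent: the payoff of a feasible solution is split among its elements, and each element delivers its share with probability $p$. Assuming $\mathcal{NP}\not\subseteq\mathcal{BPP}$, we determine the largest $p$ for which the best such benchmark can be matched in randomized polynomial time, within a factor $1-\epsilon$ for every fixed $\epsilon>0$. The threshold is $1-1/e$ for utilities with a completely monotone derivative, such as the exponential utility. For arbitrary concave utilities it is $1-1/\sqrt e\approx0.393$, and it rises to $1-\omega\approx0.433$, where $\omega=e^{-\omega}$, if the payoffs are additive. No bound is assumed on the marginal contributions or on the number of scenarios. The algorithms rest on a form of the correlation gap that holds in second-order stochastic dominance. We also show that, for the exponential utility, a matroid constraint, and a given bound on the payoff of a single element, the outer-approximation and Benders relaxation of Coniglio, Furini, and Ljubić has the best worst-case ratio for the certainty equivalent among all polynomial-time bounds, unless $\mathcal P=\mathcal{NP}$.

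**Keywords** Submodular maximization · Risk aversion · Stochastic dominance · Correlation gap · Stochastic maximal covering location problems

**Mathematics Subject Classification** 90C27 · 90C15 · 90C59 · 68W25 · 60E15

## 1 Introduction

Expected-utility maximization over a discrete set is a standard model for risk-averse decisions in capital budgeting, facility location, and influence maximization. Ahmed and Atamtürk [3] studied it for additive payoffs, and Coniglio et al. [11] for payoffs defined by a set-union operator. In both cases the objective function is submodular. It can therefore be approximated within $1-1/e$, up to an arbitrarily small loss, under a cardinality, matroid, or knapsack constraint (Nemhauser et al. [18], Calinescu et al. [9], Sviridenko [22]).

This guarantee ignores the reason why the utility function was introduced. It promises a solution that is as good as receiving the optimal payoff with probability $1-1/e$ and nothing otherwise. Among all ways of losing a fraction $1/e$ of the payoff on average, this is the one that a risk-averse decision maker dislikes most. In this article we ask how much can be guaranteed if the loss has to be spread independently over the elements of the solution.

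### 1.1 The problem studied in Coniglio et al. [11]

Let $\hat N$ be a set of $\hat n$ *metaitems*, and let $M$ be a finite set of scenarios with probabilities $\pi_i>0$. A *payoff* is an increasing submodular function $q:2^{\hat N}\to\mathbb R_+$ with $q(\emptyset)=0$. A *utility* is a concave increasing function $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$ and $f'(0)<\infty$. Here, "increasing" is meant in the weak sense. Given a payoff $q_i$ and a utility $f_i$ for each scenario, we consider the problem

$$
\mathrm{OPT}:=\max_{S\in\mathcal F}U(S),\qquad U(S):=\sum_{i\in M}\pi_i f_i\big(q_i(S)\big), \tag{1}
$$

where $\mathcal F$ is the family of independent sets of a matroid or of feasible sets of a knapsack constraint.

In [3] the payoffs are *additive*. In [11] they are *coverage* functions: each metaitem $\ell$ covers a subset $N(\ell)$ of a set $N$ of items, and

$$
q_i(S)=\sum_{j\in N(S)}a_{ij},\qquad N(S):=\bigcup_{\ell\in S}N(\ell),\qquad a_{ij}\ge0 .
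$$

Both papers use a single function $f$ and offsets $d_i\ge 0$, which corresponds to $f_i(z)=f(d_i+z)-f(d_i)$. The study of more general submodular payoffs is proposed in the conclusions of [11].

Following Caballé and Pomansky [7], we call a utility *mixed risk averse* if its derivative is completely monotone. Examples are the exponential utility $1-e^{-z/\lambda}$ used in [3, 11], the function $\log(1+z)$, the functions $(1+z)^\gamma-1$ with $0<\gamma\le1$, and the logit market share $z/(1+z)$.

### 1.2 A benchmark with independent failures

A *split* of a payoff $q$ on a set $A\subseteq\hat N$ is a vector $w\in\mathbb R_+^A$ with

$$
w(A'):=\sum_{\ell\in A'}w_\ell\le q(A'),\qquad A'\subseteq A .
$$

The marginal contributions along any ordering of $A$ form a split with $w(A)=q(A)$. In a location problem, a split is obtained by assigning each covered customer to one open facility that covers it.

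Let $A_p$ contain each element of $A$ independently with probability $p$. We define

$$
B_p:=\max\Big\{\sum_{i\in M}\pi_i\,\mathbb E\big[f_i\big(w_i(A_p)\big)\big]\;:\;A\in\mathcal F,\ w_i\text{ a split of }q_i\text{ on }A\text{ for }i\in M\Big\}. \tag{2}
$$

Thus, $B_p$ is the best expected utility available to a planner with unlimited computing power whose facilities fail independently, and who loses the customers of every facility that fails. For additive payoffs it is simply $\max_{A\in\mathcal F}\mathbb E[U(A_p)]$.

By concavity, $p\,\mathrm{OPT}\le B_p\le\mathrm{OPT}$. The first inequality is an equality for linear utilities, in which case matching $B_p$ means finding a $p$-approximation. Under risk aversion it can mean much more.

As an example, let $f(z)=1-e^{-z}$, and suppose that in every scenario the optimal payoff splits into $K$ unit shares. The optimal certainty equivalent, i.e., the sure payoff with the same utility, is $K$. The value $(1-1/e)\,\mathrm{OPT}$ corresponds to a certainty equivalent below $1$, whatever $K$ is. The value $B_{1-1/e}$ corresponds to one of at least $0.51K$. Some weakening of the optimum is unavoidable, since the certainty equivalent itself is $\mathcal{NP}$-hard to approximate within any constant factor (Proposition 6).

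### 1.3 Related work

The correlation gap theorem states that independent rounding retains a fraction $1-1/e$ of the expected payoff of any distribution with the same marginals (Calinescu et al. [8], Agrawal et al. [2]). Chekuri et al. [10] and Harvey and Olver [16] bound the lower tail of the rounded payoff in terms of its mean and of a uniform bound on the marginal contributions. Barman et al. [4] determine tight approximation ratios for concave functions of unweighted counts. Yu and Ahmed [24] approximate the expected utility of additive payoffs under a knapsack constraint.

The conditional value-at-risk (CVaR) of a submodular payoff admits no multiplicative approximation (Maehara [17]). Known algorithms either return a portfolio whose payoffs are averaged (Ohsaka and Yoshida [19], Wilder [23]) or incur an additive error depending on the curvature and on the risk level (Zhou and Tokekar [25]).

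The closest result to ours is due to Dughmi et al. [12], who show that the expected value of a coverage function under Poisson rounding is concave. A mixed risk-averse utility of a coverage function is again a coverage function (see Berg et al. [5]). For coverage payoffs, case (a) of Theorem 3 below can therefore also be deduced from [12]. That argument covers neither general submodular payoffs nor general concave utilities.

We borrow three techniques. The Poisson clocks of Sect. 3 come from [8]; we let their schedules depend on the shares. The approximate-or-separate loop of Sect. 4 follows Gupta and Levin [15] and Buchbinder et al. [6]. The reduction of Sect. 5 builds on the partition systems of Feige [13] and on [4].

### 1.4 Contribution and outline of the paper

We distinguish three cases. Let $\omega\approx0.567$ be the solution of $\omega=e^{-\omega}$.

| Case | Payoffs | Utilities | Threshold $p^*$ |
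|---|---|---|---|
| (a) | submodular | mixed risk averse | $1-1/e\approx0.632$ |
| (b) | submodular | arbitrary | $1-1/\sqrt e\approx0.393$ |
| (c) | additive | arbitrary | $1-\omega\approx0.433$ |

The input model for the following theorems is specified in Sect. 2.

**Theorem 1** *In each of the three cases there is a randomized algorithm that, given $\epsilon>0$, returns with probability at least $2/3$ a set $S\in\mathcal F$ with $U(S)\ge(1-\epsilon)B_{p^*}$. For a matroid constraint, its running time is polynomial in the input size and in $1/\epsilon$. For a knapsack constraint, it is polynomial for every fixed $\epsilon$.*

**Theorem 2** *Consider one of the three cases, and let $p^*<p<1$. There are $\epsilon>0$ and a strictly increasing, differentiable utility $f$ of the corresponding class such that, unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no randomized polynomial-time algorithm returns with probability at least $2/3$ a set $S\in\mathcal F$ with $U(S)\ge(1-\epsilon)B_p$. This holds for a cardinality constraint, with $f_i=f$ for all $i$, and with explicit payoffs that are additive in cases (a) and (c) and coverage functions in case (b).*

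The two theorems settle the thresholds for the problems of both [3] and [11]. They also show that the set-union operator has no cost for mixed risk-averse decision makers, while it lowers the threshold from $1-\omega$ to $1-1/\sqrt e$ for general ones.

In case (a), Theorem 1 implies the classical guarantee. In cases (b) and (c) the two guarantees are incomparable, and both are obtained by keeping the better of two solutions. The worst-case ratio with respect to $\mathrm{OPT}$ remains $1-1/e$, as it must by [13].

The main step is the following inequality. For $y\in[0,1]^{\hat N}$, let $R(y)$ contain each $\ell$ independently with probability $y_\ell$.

**Theorem 3** *Let $q$, $f$, and $p=p^*$ be as in one of the three cases. Let $(A,w)$ be a random pair taking finitely many values, where $w$ is a split of $q$ on $A$ and $\Pr(\ell\in A)\le y_\ell$ for all $\ell\in\hat N$. Then*

$$
\mathbb E\big[f\big(q(R(y))\big)\big]\ \ge\ \mathbb E\big[f\big(w(A_p)\big)\big].
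$$

For a linear $f$, case (a) is the correlation gap theorem. Cases (b) and (c) say that $q(R(y))$ dominates $w(A_p)$ in second-order stochastic dominance.

Sect. 2 collects the preliminaries. Theorems 3, 1, and 2 are proved in Sects. 3, 4, and 5, respectively. Sect. 6 contains applications to the certainty equivalent and to the CVaR, and Sect. 7 concludes. Two auxiliary arguments are deferred to the Appendix.

## 2 Preliminaries

We write $\varrho_\ell(S):=q(S\cup\{\ell\})-q(S)$ and $z^+:=\max\{z,0\}$, and we denote the incidence vector of $A$ by $\mathbf 1_A$.

Payoffs are accessed through value oracles returning rationals of polynomial length, and matroids through independence oracles. Each utility is given together with $f_i'(0)$, and it can be evaluated to any precision in polynomial time. We delete the metaitems that are infeasible on their own and the scenarios with $f_i(q_i(\hat N))=0$. We count $|\log f_i'(0)|$ and $|\log f_i(q_i(\hat N))|$ as part of the input size.

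Every $f_i\circ q_i$ is increasing and submodular, and hence so is $U$. We use the following property of pipage rounding, a method introduced by Ageev and Sviridenko [1].

**Proposition 1** (Calinescu et al. [9]) *Given a point $y$ of a matroid polytope, one can sample in polynomial time an independent set $S$ such that $\mathbb E[h(S)]\ge\mathbb E[h(R(y))]$ for every increasing submodular function $h$.*

Let $\phi(z):=e^{-z}$ in case (a), and $\phi(z):=(1-z)^+$ in cases (b) and (c). Every utility of the corresponding class can be written as

$$
f(z)=b_0z+\int_{(0,\infty)}\big(1-\phi(\theta z)\big)\,\nu(d\theta),\qquad f'(0)=b_0+\int\theta\,\nu(d\theta), \tag{3}
$$

with $b_0\ge0$ and a nonnegative measure $\nu$. In case (a) this is Bernstein's representation (see Schilling et al. [21]). In the other cases it expresses a concave function as a mixture of the functions $\min\{z,t\}$.

The linear term in (3) is the limit of $b_0(1-\phi(\theta z))/\theta$ as $\theta\to0$, and payoffs and splits can be rescaled together. Theorem 3 therefore reduces to

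$$
\mathbb E\big[\phi\big(q(R(y))\big)\big]\le\mathbb E\big[\phi\big(w(A_p)\big)\big]. \tag{4}
$$

For $0<p<1$, define

$$
\kappa_p(z):=-\log\big(1-p+pe^{-z}\big),\qquad z\ge0 .
$$

For a fixed pair $(A,w)$ we have $-\log\mathbb E[e^{-\theta w(A_p)}]=\sum_{\ell\in A}\kappa_p(\theta w_\ell)$. The derivative $\sigma:=\kappa_p'$ takes values in $(0,p]$ and satisfies $\sigma'=-\sigma(1-\sigma)$ and $\sigma''=\sigma(1-\sigma)(1-2\sigma)$. Hence $\kappa_p$ is increasing, concave, and bounded, and $\kappa_p(z)\le pz$. Moreover, $\kappa_p'$ is convex if $p\le1/2$.

Finally, for $\theta>0$, $s\ge0$, and a bounded random variable $X\ge0$ with $\psi(s):=-\log\mathbb E[e^{-sX}]$, we have

$$
(1-z)^+\le\theta^{-1}e^{\theta(1-z)-1}, \tag{5}
$$

$$
\mathbb E\big[(1-X)^+\big]\ge\mathbb E\big[(1-X)e^{-sX}\big]=e^{-\psi(s)}\big(1-\psi'(s)\big). \tag{6}
$$

## 3 A distributional form of the correlation gap

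In this section we prove (4) for a fixed payoff $q$. The intermediate results are stated in the form needed by the algorithms of Sect. 4.

### 3.1 Split cuts

A *profile* is a finitely supported array $x_{\ell v}\ge0$, indexed by a metaitem $\ell$ and a share $v>0$. We associate with it the quantities

$$
y_\ell(x):=\sum_v x_{\ell v},\qquad \Psi_p(x,\theta):=\sum_{\ell,v}x_{\ell v}\,\kappa_p(\theta v).
$$

The *split cut* of a set $S\subseteq\hat N$ is the linear inequality

$$
\sum_{\ell,v}x_{\ell v}\big(v-\varrho_\ell(S)\big)^+\le q(S). \tag{SP}
$$

Dropping the positive parts gives the classical submodular cut $\sum_{\ell,v}v\,x_{\ell v}\le q(S)+\sum_\ell\varrho_\ell(S)y_\ell(x)$. The *profile of a pair* $(A,w)$ has $x_{\ell v}=1$ if $\ell\in A$ and $v=w_\ell>0$, and $x_{\ell v}=0$ otherwise.

**Lemma 1** *If $w$ is a split of $q$ on $A$, the profile of $(A,w)$ satisfies (SP) for every $S\subseteq\hat N$.*

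*Proof* Let $A':=\{\ell\in A:w_\ell>\varrho_\ell(S)\}$. By monotonicity and submodularity,
$w(A')\le q(A')\le q(S\cup A')\le q(S)+\sum_{\ell\in A'}\varrho_\ell(S)$. □

### 3.2 The case of mixed risk-averse utilities

**Proposition 2** *Let $x$ be a profile, $S^0\subseteq\hat N$, $\theta>0$, $t>0$, and $p:=1-e^{-t}$. There is a random increasing chain of sets starting at $S^0$ whose last set $S^1$ is obtained from $S^0$ by adding each $\ell$ independently with probability $1-e^{-t\,y_\ell(x)}$, and such that*

$$
\mathbb E\big[\mathbf 1_G\,e^{-\theta q(S^1)}\big]\le\exp\big(-(1-p)\,\theta\,q(S^0)-\Psi_p(x,\theta)\big). \tag{7}
$$

*Here $G$ is the event that $x$ satisfies (SP) for every set of the chain.*

*Proof* Time runs over $s\in[s_0,\theta]$, with $s_0:=(1-p)\theta$. For $v>0$, let

$$
I_v:=[s_v,\theta],\qquad s_v:=\theta-\kappa_p(\theta v)/v .
$$

Since $\kappa_p(z)\le pz$, we have $s_v\ge s_0$. Give each pair $(\ell,v)$ an independent Poisson clock with rate

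$$
r_{\ell v}(s):=x_{\ell v}\,\frac{v}{1-e^{-sv}}\quad\text{for }s\in I_v,
$$

and rate $0$ otherwise. Whenever this clock rings, $\ell$ is added to the current set $S_s$, which starts at $S^0$.

The definition of $\kappa_p$ gives $e^{s_vv}-1=(1-p)(e^{\theta v}-1)$. Therefore,

$$
\int_{I_v}\frac{v\,ds}{1-e^{-sv}}=\log\frac{e^{\theta v}-1}{e^{s_vv}-1}=t,
$$

and $S^1:=S_\theta$ has the stated distribution.

Let $\Delta_s$ be the increase in $q$ caused by a ring at time $s$, and define

$$
Z:=\exp\Big(-\sum_{\text{rings}}s\,\Delta_s+\int_{s_0}^{\theta}\sum_{\ell,v}r_{\ell v}(s)\big(1-e^{-s\varrho_\ell(S_s)}\big)\,ds\Big).
$$

Consider the same expression with both the sum and the integral stopped at a variable time. A ring of clock $(\ell,v)$ at time $s$ multiplies it by $e^{-s\varrho_\ell(S_{s-})}$, and the integral compensates these jumps exactly. It is thus a bounded martingale, and $\mathbb E[Z]=1$.

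Summation by parts gives

$$
\sum_{\text{rings}}s\,\Delta_s=\theta q(S^1)-s_0q(S^0)-\int_{s_0}^\theta q(S_s)\,ds. \tag{8}
$$

The function $\varrho\mapsto1-e^{-s\varrho}$ is concave and increasing, so

$$
\frac{v\,(1-e^{-s\varrho})}{1-e^{-sv}}\ge\min\{v,\varrho\}=v-(v-\varrho)^+ .
$$

On the event $G$, (SP) then shows that the integrand in $Z$ is at least $\sum_{\ell,v:\,s\in I_v}v\,x_{\ell v}-q(S_s)$. Since $v\,|I_v|=\kappa_p(\theta v)$, the integral in $Z$ is at least $\Psi_p(x,\theta)-\int_{s_0}^\theta q(S_s)\,ds$. Combining this with (8), the two integrals of $q(S_s)$ cancel, and on $G$ we obtain

$$
\log Z\ge-\theta q(S^1)+s_0q(S^0)+\Psi_p(x,\theta).
$$

Inequality (7) follows from $\mathbb E[\mathbf 1_GZ]\le1$. □

*Proof of Theorem 3, case (a)* Let $x$ be the expected profile of $(A,w)$. By Lemma 1 it satisfies every split cut, and $y(x)\le y$. Apply Proposition 2 with $S^0=\emptyset$ and $t=\theta=1$. As $1-e^{-y_\ell(x)}\le y_\ell$, the set $S^1$ can be coupled to be a subset of $R(y)$. By Jensen's inequality,

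$$
\mathbb E\big[e^{-q(R(y))}\big]\le\exp\Big(-\mathbb E\sum_{\ell\in A}\kappa_p(w_\ell)\Big)\le\mathbb E\big[e^{-w(A_p)}\big].\qquad\square
$$

### 3.3 The case of arbitrary concave utilities

Throughout this subsection, $p=1-e^{-1/2}$, so that $p<1/2<1-p$.

We bound the shortfall $(1-q)^+$ by an exponential through (5). The difficulty is that different realizations of $(A,w)$ call for very different values of $\theta$. We first attach a value of $\theta$ to each realization, and then work at the median of these values.

**Lemma 2** *Fix a pair $(A,w)$ and $\delta>0$. Let*

$$
\psi(s):=\sum_{\ell\in A}\kappa_p(sw_\ell),\qquad\Lambda:=\mathbb E\big[(1-w(A_p))^+\big],\qquad u:=\tfrac12\big(1+\Lambda/\delta\big).
$$

*There is $\theta^*\ge1/2$ such that*

$$
\theta^*-\psi(\theta^*)=u,\qquad-\psi(\theta^*/2)\le\log(\delta\theta^*)+u-1 .
$$

*Proof* The function $\psi$ is continuous, nonnegative, and bounded, and $\psi(0)=0$. Hence the equation has a solution $\theta^*\ge u\ge1/2$. Since $\psi'$ is convex, its value at the midpoint of $[0,\theta^*]$ is at most its average on this interval:

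$$
\psi'(\theta^*/2)\le\psi(\theta^*)/\theta^*=1-u/\theta^* .
$$

By (6), $\Lambda\ge e^{-\psi(\theta^*/2)}\,u/\theta^*$. Substituting $\Lambda=\delta(2u-1)$ and using $2-1/u\le u\le e^{u-1}$, we obtain $e^{-\psi(\theta^*/2)}\le\delta\theta^*e^{u-1}$. □

**Proposition 3** *Let $\delta>0$, and let $k$ be a random index taking finitely many values. Suppose that profiles $x^k$ and numbers $\theta_k>0$, $u_k\ge0$ satisfy $\mathbb E[y(x^k)]\le y$ and*

$$
\theta_k-\Psi_p(x^k,\theta_k)\le u_k, \tag{9}
$$

$$
-\Psi_p\big(x^k,(1-p)\theta_k\big)\le\log(\delta\theta_k)+u_k-1 . \tag{10}
$$

*There is a random increasing chain of sets such that*

$$
\mathbb E\big[(1-q(R(y)))^+\big]\le\delta\,e^{2\mathbb E[u_k]-2}+1-\Pr(G),
$$

*where $G$ is the event that every $x^k$ satisfies (SP) for every set of the chain.*

*Proof* Let $\theta$ be a median of $\theta_k$. After splitting one value of $k$ into two copies if necessary, there are complementary events $H^+$ and $H^-$ of probability $1/2$ with $\theta_k\ge\theta$ on $H^+$ and $\theta_k\le\theta$ on $H^-$. Let $x^\pm$ and $u^\pm$ be the conditional expectations of $x^k$ and $u_k$ given $H^\pm$.

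On $H^+$, (9) remains true with $\theta$ in place of $\theta_k$, because $s\mapsto s-\Psi_p(x^k,s)$ is convex and vanishes at $0$, and $u_k\ge0$. On $H^-$, (10) remains true with $\theta$ in place of $\theta_k$, because its left-hand side decreases and its right-hand side increases in $\theta_k$. Averaging, we get

$$
\theta-\Psi_p(x^+,\theta)\le u^+,\qquad-\Psi_p\big(x^-,(1-p)\theta\big)\le\log(\delta\theta)+u^--1 . \tag{11}
$$

We apply Proposition 2 twice with $t=1/2$. The first chain starts at $\emptyset$, uses the profile $x^-$ and the parameter $(1-p)\theta$, and ends at a set $S^-$. The second starts at $S^-$, uses $x^+$ and $\theta$, and ends at a set $S^+$. Since $\frac12y(x^-)+\frac12y(x^+)\le y$, the set $S^+$ can be coupled to be a subset of $R(y)$.

On $G$, both $x^-$ and $x^+$ satisfy (SP) along the concatenated chain. Conditioning on the first chain, (7) for the second one leaves the factor $e^{-(1-p)\theta q(S^-)}$. This is the quantity bounded by (7) for the first chain. Hence,

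$$
\mathbb E\big[\mathbf 1_Ge^{-\theta q(S^+)}\big]\le\exp\Big(-\Psi_p(x^+,\theta)-\Psi_p\big(x^-,(1-p)\theta\big)\Big).
$$

By (5) and (11),

$$
\mathbb E\big[\mathbf 1_G(1-q(S^+))^+\big]\le\theta^{-1}\exp\big(-1+u^++\log(\delta\theta)+u^--1\big)=\delta\,e^{2\mathbb E[u_k]-2}.
$$

Outside $G$ the shortfall is at most $1$. □

*Proof of Theorem 3, case (b)* Let $k$ index the realizations of $(A,w)$, let $x^k$ be their profiles, and let $\delta:=\mathbb E[(1-w(A_p))^+]$. We have $\delta>0$, since $A_p$ is empty with positive probability. Take $\theta_k$ and $u_k$ from Lemma 2. Then (9) holds, (10) holds because $1-p>1/2$, and $\mathbb E[u_k]=1$. By Lemma 1, $\Pr(G)=1$. Proposition 3 gives $\mathbb E[(1-q(R(y)))^+]\le\delta$, which is (4). □

### 3.4 The case of additive payoffs

Let $q(S)=\sum_{\ell\in S}a_\ell$ and $p=1-\omega$, so that $p<1/2$ and $-\log(1-p)=\omega$. Define

$$
K_\theta(y):=\sum_\ell y_\ell\big(1-e^{-\theta a_\ell}\big),\qquad g_\theta(K):=e^{-\omega K}\big(1-pK/\theta\big)^+ .
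$$

The function $g_\theta$ is convex and decreasing, being a product of two nonnegative functions with these properties.

**Lemma 3** *For every $\theta>0$:*

1. *$\mathbb E[(1-q(A_p))^+]\ge g_\theta(K_\theta(\mathbf 1_A))$ for all $A\subseteq\hat N$.*
2. *If $h:=\theta-pK_\theta(y)\ge1$, then $\mathbb E[(1-q(R(y)))^+]\le e^{h-1}g_\theta(K_\theta(y))$.*

*Proof* 1. The convexity of $s\mapsto-\log(1-ps)$ on $[0,1]$ gives $\kappa_p(z)\le\omega(1-e^{-z})$. Since $p\le1/2$ and $z\le\sinh z$, we also have

$$
z\kappa_p'(z)=\frac{pz}{(1-p)e^z+p}\le\frac{2p\sinh z}{e^z+1}=p\,(1-e^{-z}).
$$

For $X=q(A_p)$, these bounds give $\psi(\theta)\le\omega K_\theta(\mathbf 1_A)$ and $\theta\psi'(\theta)\le pK_\theta(\mathbf 1_A)$. The claim follows from (6).

2. Let $K:=K_\theta(y)$. By independence, $\mathbb E[e^{-\theta q(R(y))}]\le e^{-K}$. By (5), the expected shortfall is at most

$$
\theta^{-1}e^{\theta-1-K}=\theta^{-1}e^{h-1-\omega K}\le e^{h-1}\,\frac h\theta\,e^{-\omega K}=e^{h-1}g_\theta(K).\qquad\square
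$$

*Proof of Theorem 3, case (c)* Every split satisfies $w_\ell\le a_\ell$, so it suffices to compare with $q(A_p)$. By continuity, there is $\theta\in[1,\hat n+1]$ with $\theta-pK_\theta(y)=1$. Lemma 3 and Jensen's inequality give

$$
\mathbb E\big[(1-q(R(y)))^+\big]\le g_\theta(K_\theta(y))\le\mathbb E\big[g_\theta(K_\theta(\mathbf 1_A))\big]\le\mathbb E\big[(1-q(A_p))^+\big].\qquad\square
$$

**Remark 1** For submodular payoffs, $w(A_p)$ cannot be replaced by $q(A_p)$ in Theorem 3 for any $p>0$, even if $f$ is linear.

To see this, take $K>1/p$ disjoint blocks $A^1,\dots,A^K$ of size $k$, and let

$$
q(S):=1-\prod_{j=1}^K\Big(1-\min\Big\{1,\frac{|S\cap A^j|}{pk}\Big\}\Big).
$$

Let $A$ be a uniformly random block and $y_\ell=1/K$ for all $\ell$. As $k\to\infty$, $q(A_p)$ tends to $1$ in probability, whereas $q(R(y))$ tends to $1-(1-1/(pK))^K<1$.

## 4 Cutting-plane algorithms for Problem (1)

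We now turn Theorem 3 into an algorithm. Throughout the section $p=p^*$, and $\eta\le1/5$ is an accuracy parameter such that $1/\eta$ is an integer. The constants hidden in $O(\cdot)$ are absolute.

### 4.1 Reduction to elementary utilities

**Lemma 4** *Let $f$ be a utility of the form (3), and let $f(Q)>0$. In time polynomial in the input size and in $1/\eta$, one can compute a function $\tilde f(z)=\sum_\theta c_\theta(1-\phi(\theta z))$ with $c_\theta\ge0$ such that*

$$
|\tilde f(z)-f(z)|=O(\eta)f(Q)\quad\text{for }0\le z\le Q,\qquad\sum_\theta c_\theta=O\big(f(Q)/\eta\big).
$$

The proof is in Appendix A.

Applying the lemma to every scenario with $Q=q_i(\hat N)$ replaces $U$ by a sum of polynomially many *terms* $c_r(1-\phi(q_r(S)))$, where each $q_r$ is a positive multiple of some $q_i$. Both $U$ and the objective function of (2) change by $O(\eta)U(\hat N)$, and $C:=\sum_rc_r=O(U(\hat N)/\eta)$.

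### 4.2 A linear formulation for each term

Fix a term, and drop its index. We construct a *block* of linear constraints in $y\in[0,1]^{\hat N}$, a variable $L\in[0,1]$, and further variables of its own. Apart from split cuts, the block has polynomial size. It has the following two properties.

* **Validity.** For every set $A$ and every split $w$ on $A$, the block has a solution with $y=\mathbf 1_A$ and $L\le\mathbb E[\phi(w(A_p))]+\eta$.
* **Certification.** Given a point satisfying all constraints of the block except, possibly, the split cuts, one can sample in polynomial time a chain of sets such that
$$
\mathbb E\big[\phi(q(R(y)))\big]\le L+O(\eta)+\Pr(\text{a set of the chain gives a violated split cut}).
$$

Profiles are restricted to shares that are multiples of $\eta/\hat n$ and at most $1/\eta$. Rounding a split down to such shares, or to $0$, gives a split. It also increases each value $\phi(w(A'))$ by at most $\eta$, because $\phi$ is 1-Lipschitz and $\phi(1/\eta)\le\eta$. When checking validity, we assume that this has been done.

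*Case (a).* The block consists of a profile $x$, all its split cuts, and the constraints

$$
y(x)\le y,\qquad L\ge e^{-\Psi_p(x,1)} .
$$

Validity follows from Lemma 1, and certification from Proposition 2 with $t=\theta=1$ and $S^0=\emptyset$.

*Case (c).* The block consists of the constraints

$$
L\ge g_\theta(K_\theta(y)),\qquad\theta\in\{1,1+\eta,\dots,\hat n+1\}.
$$

Validity is part 1 of Lemma 3. The quantity $h=\theta-pK_\theta(y)$ is at most $1$ at the first grid point, is at least $1$ at the last one, and grows by at most $\eta$ per step. Hence $1\le h\le1+\eta$ at some grid point, and part 2 of Lemma 3 gives certification with no need for a chain.

In these two cases, each nonlinear constraint bounds $L$ by a decreasing, convex, 1-Lipschitz function of a linear form with values in $[0,\hat n]$. We replace it by its tangents at the multiples of $\eta$, at a loss of at most $\eta$.

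*Case (b).* Let $\Theta$ consist of the numbers $\frac12(1+\eta)^j$, $j\ge0$, up to the first one that is at least $e/\eta$. For each $\delta\in\{\eta,2\eta,\dots,1\}$, the block contains a separate copy of the following system, in the profiles $x^\theta$ and the variables $\mu^\theta,u^\theta\ge0$, $\theta\in\Theta$:

$$
\begin{aligned}
&\sum_\theta\mu^\theta=1,\qquad\sum_\theta y(x^\theta)\le y,\qquad\sum_\theta u^\theta\le\tfrac12(1+L/\delta)+\eta,\\
&\theta\mu^\theta-\Psi_p(x^\theta,\theta)\le u^\theta,&&\theta\in\Theta,\\
&-\Psi_p\big(x^\theta,(1-p)\theta\big)\le\big(\log(\delta\theta)-1\big)\mu^\theta+u^\theta,&&\theta\in\Theta,\\
&\sum_{\ell,v}x^\theta_{\ell v}\big(v-\varrho_\ell(S)\big)^+\le\mu^\theta q(S),&&\theta\in\Theta,\ S\subseteq\hat N .
\end{aligned}
$$

For validity, set $L:=\mathbb E[(1-w(A_p))^+]$. For each $\delta$, take $u$ and $\theta^*$ from Lemma 2, and let $\theta$ be the largest element of $\Theta$ with $\theta\le\theta^*$. Set $\mu^\theta:=1$ and $u^\theta:=u+\eta$, let $x^\theta$ be the profile of $(A,w)$, and set the other variables of this copy to $0$.

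The first line of the system then holds by construction, the second by the convexity of $s-\psi(s)$, and the last by Lemma 1. For the third line there are two possibilities.

* If $\theta^*\le(1+\eta)\theta$, then $(1-p)\theta\ge\theta^*/2$ because $1+\eta\le2(1-p)$, and $\log\theta^*\le\log\theta+\eta$. The inequality follows from Lemma 2.
* Otherwise, $\theta$ is the largest element of $\Theta$. Then $\log(\delta\theta)\ge1$, and the inequality is trivial.

For certification, use the copy with the smallest $\delta\ge L$. Apply Proposition 3 to the index that equals $\theta$ with probability $\mu^\theta$, with parameter $\theta$, profile $x^\theta/\mu^\theta$, and number $u^\theta/\mu^\theta$. These numbers have mean at most $1+\eta$. The resulting bound is $\delta e^{2\eta}\le(L+\eta)e^{2\eta}=L+O(\eta)$.

Finally, we round every irrational coefficient by at most $\eta/\hat n$, in the direction that relaxes its constraint. This preserves validity. The entries of $y$, and the profile variables of each copy, sum to at most $\hat n$. The rounding is therefore absorbed by increasing $L$, or the sum of the $u^\theta$, by $O(\eta)$. The ring times of the clocks have explicit distribution functions, so a chain can be sampled to within total variation distance $\eta$ in polynomial time.

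### 4.3 Separation and rounding

**Proposition 4** *Let $Y\subseteq[0,1]^{\hat N}$ be a nonempty polytope defined by inequalities of polynomial encoding length that can be separated in polynomial time. In time polynomial in the input size and in $1/\eta$, one can compute $y\in Y$ such that, with probability at least $9/10$,*

$$
\sum_rc_r\,\mathbb E\big[\phi(q_r(R(y)))\big]\le\sum_rc_r\,\mathbb E\big[\phi(w_r(A_p))\big]+O(\eta)\,C
$$

*for all sets $A$ with $\mathbf 1_A\in Y$ and all splits $w_r$ of $q_r$ on $A$.*

*Proof* For each $V\in\{0,\eta C,2\eta C,\dots,C\}$, run the ellipsoid method on the system formed by $y\in Y$, the blocks of all terms, and $\sum_rc_rL_r\le V$.

At a query point, first check all constraints other than the split cuts. If they hold, sample $J$ chains for each term, and check the split cuts of the at most $\hat n+1$ distinct sets of each chain. If a violated inequality is found, return it to the ellipsoid method. Otherwise, stop and *accept* the point.

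All returned inequalities belong to the system and have polynomial encoding length. After polynomially many queries, the method has therefore either accepted a point or proved the system infeasible (Grötschel et al. [14]). By validity, it accepts a point whenever $V\ge\sum_rc_r\mathbb E[\phi(w_r(A_p))]+\eta C$ for some admissible $A$ and $w$. It also accepts a point when $V=C$ and such a set $A$ exists. We output the point accepted for the smallest $V$, or any point of $Y$ if there is none.

Suppose that, at some query point, the chain of some term gives a violated cut with probability greater than $\eta$. This point is accepted with probability at most $(1-\eta)^J$. By a union bound over the queries, a polynomial $J$ ensures that, with probability at least $9/10$, no such point is accepted. Certification then gives $\mathbb E[\phi(q_r(R(y)))]\le L_r+O(\eta)$ for all $r$, and the claim follows. □

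*Proof of Theorem 1* Consider a matroid constraint, and let $Y$ be the matroid polytope. Apply Lemma 4 with accuracy $\eta$ and Proposition 4 with accuracy $\eta^2$. This gives $y\in Y$ with

$$
\mathbb E[U(R(y))]\ge B_p-O(\eta)\,U(\hat N). \tag{12}
$$

All singletons are feasible and $p>1/3$, so $U(\hat N)\le\hat n\,\mathrm{OPT}\le3\hat nB_p$. With $\eta$ a sufficiently small multiple of $\epsilon/\hat n$, Proposition 1 yields a random set $S\in\mathcal F$ with $\mathbb E[U(S)]\ge(1-\epsilon/2)B_p$.

Since $U(S)\le3B_p$, we have $U(S)\ge(1-\epsilon)B_p$ with probability at least $\epsilon/6$. It suffices to repeat the rounding $O(1/\epsilon)$ times and keep the best set. The knapsack constraint is treated in Appendix B. □

## 5 On the tightness of the three thresholds

### 5.1 Case (a)

Feige [13] proved that, for every $\epsilon'>0$, it is $\mathcal{NP}$-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a fraction $1-1/e+\epsilon'$ of them.

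*Proof of Theorem 2, case (a)* Take the sets as metaitems and the elements as equally likely scenarios, with the constraint $|S|\le k$ and $f(z)=1-e^{-z}$. In scenario $i$, give weight $D$ to each set containing $i$, and weight $0$ to the others. In the first case, $B_p\ge p(1-e^{-D})$. In the second, $\mathrm{OPT}\le1-1/e+\epsilon'$. For $p>1-1/e$, these values are separated by a constant factor if $D$ is large and $\epsilon'$ is small. □

### 5.2 Cases (b) and (c)

The idea is that a solution can protect against a shortfall in two ways: with a few large shares, or with many small ones. In the hard instances, the benchmark uses a single way in each scenario. An efficient algorithm is forced to spend a fraction $b$ of its budget on the first way and a fraction $1-b$ on the second, and neither part is sufficient.

We use the following form of label cover. An instance consists of a regular $h$-uniform hypergraph $(V,E)$, alphabets $\Sigma$ and $\Gamma$, and maps $\rho_{e,v}:\Sigma\to\Gamma$ for $v\in e\in E$. A labeling of $V$ by $\Sigma$ *strongly satisfies* $e$ if the labels of all vertices of $e$ have the same image. It *weakly satisfies* $e$ if the labels of some two distinct vertices of $e$ have the same image.

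**Proposition 5** (Barman et al. [4, Proposition 3.2]) *For all $h\ge2$ and $\delta>0$, there is a constant size of $\Gamma$ for which it is $\mathcal{NP}$-hard to distinguish the following cases. YES: some labeling strongly satisfies all edges. NO: no labeling weakly satisfies more than a fraction $\delta$ of the edges.*

*Proof of Theorem 2, cases (b) and (c)* Let $\chi(z):=1-e^{-z}$ in case (b) and $\chi(z):=z$ in case (c). For $b=1/2$ and $b=\omega$, respectively, we have $1-e^{-b}=\chi(1-b)=p^*$. Since $p>p^*$, there are rationals $b,\zeta\in(0,1)$ and $D>0$ such that

$$
e^{-(1+\zeta)b}>1-p,\qquad Dp>1,\qquad\beta:=1-D\,\chi\big((1+\zeta)(1-b)\big)>0 .
$$

By the first inequality, we can fix an integer $r$ such that

$$
\tfrac18\,\zeta\beta\,e^{-(1+\zeta)br}\ge3\xi,\qquad\xi:=(1-p)^r. \tag{13}
$$

Let $h$ be a sufficiently large constant, and take an instance of Proposition 5 with $\delta:=\zeta/(16h^2)$. We first work with the utility $\min\{z,1\}$, so that $1-U$ is the expected shortfall.

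*Construction.* The metaitems are the pairs $(v,\sigma)\in V\times\Sigma$, and the constraint is $|S|\le|V|$. A scenario consists of a uniformly random edge $e=(v_1,\dots,v_h)$ and of an independent status for each $\gamma\in\Gamma$. With probability $b$, the label $\gamma$ is *coarse* and receives a uniformly random $r$-subset $J_\gamma\subseteq\{1,\dots,h\}$. Otherwise it is *fine*.

Each scenario has its own items, which have weight $0$ in all other scenarios. Metaitems whose vertex is not in $e$ cover none of them. A metaitem $(v_j,\sigma)$ with image $\gamma=\rho_{e,v_j}(\sigma)$ covers the following.

* If $\gamma$ is coarse, it covers a private item of weight $1$ when $j\in J_\gamma$, and nothing otherwise.
* If $\gamma$ is fine, in case (c) it covers a private item of weight $D/h$.
* If $\gamma$ is fine, in case (b) it covers the items $\{g:g_\gamma=j\}$ of the grid $\{1,\dots,h\}^\Gamma$, whose points have equal weights summing to $D$.

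In case (c), all items are private, so the payoffs are additive. As $h$, $r$, and $|\Gamma|$ are constants, the instance has polynomial size.

*YES instances.* Let $A$ correspond to a labeling that strongly satisfies all edges. In each scenario, its $h$ relevant metaitems have the same image $\gamma$ and cover disjoint sets of items. We take the weights of these sets as the split.

If $\gamma$ is coarse, there are exactly $r$ unit shares, and the expected shortfall is $\xi$. If $\gamma$ is fine, there are $h$ shares equal to $D/h$. Since $Dp>1$, the law of large numbers makes the expected shortfall at most $\xi$ for large $h$. Thus $B_p\ge1-\xi$.

*NO instances.* Let $|S|\le|V|$, and let $t_e$ be the number of metaitems of $S$ whose vertex lies in $e$. By regularity, the average of $t_e$ is at most $h$. Call $e$ *light* if $t_e\le(1+\zeta)h$. By Markov's inequality, at least a fraction $\zeta/2$ of the edges are light.

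Call a light edge *colliding* if two metaitems of $S$ at distinct vertices of the edge have the same image. Label each vertex uniformly at random among the labels that $S$ selects for it, or arbitrarily if there are none. Each colliding edge is then weakly satisfied with probability at least $1/(4h^2)$. Hence at most a fraction $4h^2\delta=\zeta/4$ of the edges are colliding, and at least a fraction $\zeta/4$ are light and not colliding.

Fix such an edge. The metaitems of $S$ in it have at most $(1+\zeta)h$ distinct images, and each image arises at a single vertex. Each image therefore gives a unit item with probability $br/h$, independently of the others. The event $\mathcal E$ that no unit item is covered satisfies

$$
\Pr(\mathcal E)\ge(1-br/h)^{(1+\zeta)h}.
$$

Given $\mathcal E$, the images are independently fine with probability $b':=(1-b)/(1-br/h)$. The conditional expected payoff is thus at most

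$$
D\big(1-(1-b'/h)^{(1+\zeta)h}\big)\ \text{ in case (b)},\qquad D(1+\zeta)b'\ \text{ in case (c)}.
$$

As $h\to\infty$, the bound on $\Pr(\mathcal E)$ tends to $e^{-(1+\zeta)br}$, and the bound on the payoff tends to $1-\beta$. For large $h$, the expected shortfall on this edge is therefore at least $\frac12\beta e^{-(1+\zeta)br}$. By (13), $\mathrm{OPT}\le1-3\xi$.

*Smoothing.* The utility $f(z):=z(1+z^m)^{-1/m}$ is concave, differentiable, and strictly increasing, and

$$
2^{-1/m}\min\{z,1\}\le f(z)\le\min\{z,1\}.
$$

For large $m$, we get $B_p\ge1-2\xi$ on YES instances and $\mathrm{OPT}\le1-3\xi$ on NO instances. An algorithm with the guarantee $(1-\epsilon)B_p$, for $\epsilon\le\xi$, distinguishes the two. □

## 6 Applications to the certainty equivalent and to the CVaR

### 6.1 On the strength of the relaxation of Coniglio et al. [11]

Consider coverage payoffs, offsets $d_i\ge0$, and the utility $1-e^{-z/\lambda}$. The certainty equivalent of a set $S$ is

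$$
\mathrm{CE}(S):=-\lambda\log\sum_{i\in M}\pi_ie^{-(d_i+q_i(S))/\lambda}.
$$

For a random set, the sum is replaced by its expectation.

Let $Y$ be a matroid polytope. The continuous relaxation of the reformulation Ref(OA+BC) of [11], with all outer-approximation and Benders cuts, gives the upper bound

$$
\overline{\mathrm{CE}}:=\max_{y\in Y}\ -\lambda\log\sum_{i\in M}\pi_ie^{-(d_i+\mathcal Q_i(y))/\lambda},\qquad\mathcal Q_i(y):=\sum_{j\in N}a_{ij}\min\{1,y^j\},
$$

where $y^j:=\sum_{\ell:\,j\in N(\ell)}y_\ell$. Define

$$
\gamma(\tau):=\frac{\kappa_{1-1/e}(\tau)}{\tau}=\frac{1-\log\big(1+(e-1)e^{-\tau}\big)}{\tau}.
$$

This function decreases from $1-1/e$ to $0$ as $\tau$ grows.

**Proposition 6** *Fix $\tau>0$, and consider the instances with a matroid constraint and $q_i(\{\ell\})\le\tau\lambda$ for all $i$ and $\ell$.*

1. *Pipage rounding of an optimal solution of the relaxation gives a random feasible set with certainty equivalent at least $\gamma(\tau)\,\overline{\mathrm{CE}}$. In particular, $\max_{S\in\mathcal F}\mathrm{CE}(S)\ge\gamma(\tau)\,\overline{\mathrm{CE}}$.*
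2. *For every $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate $\max_{S\in\mathcal F}\mathrm{CE}(S)$ within a factor $\gamma(\tau)+\epsilon$, even under a cardinality constraint.*

*Proof* 1. Let $y$ be optimal, and fix a scenario $i$. Set

$$
w_\ell:=\sum_{j\in N(\ell)}\frac{a_{ij}}{\max\{1,y^j\}},
$$

and let $x$ be the profile with $x_{\ell w_\ell}=y_\ell$ whenever $w_\ell>0$. Then $w_\ell\le\tau\lambda$ and $\sum_\ell y_\ell w_\ell=\mathcal Q_i(y)$. For every $S$,

$$
\sum_\ell y_\ell\big(w_\ell-\varrho_\ell(S)\big)^+\le\sum_\ell y_\ell\sum_{j\in N(\ell)\cap N(S)}\frac{a_{ij}}{\max\{1,y^j\}}\le q_i(S),
$$

so all split cuts hold. Write $\gamma:=\gamma(\tau)$. By concavity, $\kappa_{1-1/e}(w_\ell/\lambda)\ge\gamma w_\ell/\lambda$. Proposition 2 with $t=1$ and $\theta=1/\lambda$ gives $\mathbb E[e^{-q_i(R(y))/\lambda}]\le e^{-\gamma\mathcal Q_i(y)/\lambda}$.

By Proposition 1, $\gamma\le1$, and Jensen's inequality, the rounded set $S$ satisfies

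$$
\mathbb E\sum_i\pi_ie^{-(d_i+q_i(S))/\lambda}\le\sum_i\pi_ie^{-\gamma(d_i+\mathcal Q_i(y))/\lambda}\le\Big(\sum_i\pi_ie^{-(d_i+\mathcal Q_i(y))/\lambda}\Big)^{\gamma}.
$$

2. Use Feige's instances from Sect. 5.1, with one equally likely scenario per element and $d_i=0$. In the scenario of an element, that element has weight $\tau\lambda$ and the others have weight $0$. A set covering a fraction $s$ of the elements has certainty equivalent $\lambda\kappa_s(\tau)$. The optimal value is therefore $\tau\lambda$ in one case and at most $\lambda\kappa_{1-1/e+\epsilon'}(\tau)$ in the other. □

Unless $\mathcal P=\mathcal{NP}$, no bound computable in polynomial time has a better worst-case ratio than Ref(OA+BC) on these instances, for any value of $\tau$. For comparison, combining the correlation gap with the exponential-moment bound of [10] gives the strictly smaller ratio $(1-1/e)(1-e^{-\tau})/\tau$.

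### 6.2 The conditional value-at-risk

For a random payoff $X$ and $\alpha\in(0,1]$, the mean of the worst $\alpha$-fraction of the outcomes is

$$
\mathrm{CVaR}_\alpha(X)=\max_t\Big\{t-\tfrac1\alpha\mathbb E\big[(t-X)^+\big]\Big\},
$$

see Rockafellar and Uryasev [20]. Let $I$ be a random scenario with distribution $\pi$, and let $Q:=\max_iq_i(\hat N)$.

**Corollary 1** *Consider submodular payoffs and a matroid constraint, and let $p=1-1/\sqrt e$. In time polynomial in the input size, $1/\alpha$, and $1/\epsilon$, one can compute a single set $S\in\mathcal F$ such that, with probability at least $2/3$,*

$$
\mathrm{CVaR}_\alpha\big(q_I(S)\big)\ge\mathrm{CVaR}_\alpha\big(w_I(A_p)\big)-\epsilon Q
$$

*for all $A\in\mathcal F$ and all splits $w_i$ on $A$.*

*Proof* The expression being maximized is $(1/\alpha)$-Lipschitz in $t$ and has a maximizer in $[0,Q]$. For each $t$ on a grid of step $\epsilon\alpha Q/2$ in this interval, apply Theorem 1 with the utility $\min\{z,t\}$ and accuracy $\epsilon\alpha/2$. The set $S$ obtained satisfies

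$$
\mathbb E\big[(t-q_I(S))^+\big]\le\mathbb E\big[(t-w_I(A_p))^+\big]+\epsilon\alpha Q/2 .
$$

Return the set with the largest CVaR. □

## 7 Conclusions

We have determined how much of an optimal solution a risk-averse decision maker can secure in polynomial time when the loss is measured by independent failures. For mixed risk-averse utilities, the classical constant $1-1/e$ survives in this stronger sense. For arbitrary concave utilities, the exact constants are $1-1/\sqrt e$ for coverage and submodular payoffs and $1-\omega$ for additive ones.

Several questions remain open. The thresholds in cases (b) and (c) are worst-case values over all utilities, and it would be interesting to compute the threshold of a given utility. For coverage payoffs, one may ask for the threshold when the customers of a failed facility can be reassigned; Remark 1 rules out the corresponding inequality only for general submodular payoffs. Our running times depend polynomially on $1/\epsilon$, and a dependence on $\log(1/\epsilon)$ would be valuable for nearly saturated utilities. Finally, we have not tested the split cuts within a branch-and-cut algorithm.

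## A Proof of Lemma 4

Let $F:=f(Q)$, $z_0:=\eta F/f'(0)\le\eta Q$, and $\theta_0:=\eta/Q$. Consider the geometric grid of ratio $1+\eta$ that starts at $\theta_0$ and ends at its first point beyond $1/z_0$. It has polynomially many points. We modify (3) in three ways.

1. Delete the part of $\nu$ on $\theta>1/z_0$. Its mass is at most $z_0f'(0)=\eta F$.
2. Replace $b_0z$ by $(b_0/\theta_0)(1-\phi(\theta_0z))$ and, for $\theta<\theta_0$, replace $1-\phi(\theta z)$ by $(\theta/\theta_0)(1-\phi(\theta_0z))$. Since $(1-s)s\le1-\phi(s)\le s$ on $[0,1]$, the relative change on $[0,Q]$ is at most $\eta/(1-\eta)$.
3. Round every remaining $\theta$ up to the grid. By concavity, the relative change is at most $\eta$.

Hence some nonnegative combination supported on the grid is within $3\eta F$ of $f$ on $[0,Q]$.

By linear programming, with data rounded to polynomially many bits, we can therefore find a nonnegative combination $\tilde f$ that is within $4\eta F$ of $f$ at $Q$ and at all points $z_0(1+\eta)^j\le Q$. Both $f$ and $\tilde f$ are concave and increasing, and vanish at $0$. They are therefore $O(\eta)F$ on $[0,z_0]$ and vary by $O(\eta)F$ between consecutive test points. This gives the uniform bound.

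Finally, $(1-\eta)\eta\sum_\theta c_\theta\le\tilde f(Q)=O(F)$. □

## B Proof of Theorem 1 for a knapsack constraint

Let $\beta_\ell\ge0$ be the weights of the knapsack constraint, let $A$ attain $B_p$ in (2), and let $k:=\lceil4/\epsilon\rceil$. If $|A|\le k$, enumeration finds a set of value at least $U(A)\ge B_p$.

Otherwise, we enumerate the set $H$ of the $k$ heaviest elements of $A$. Let $Y$ be the polytope given by the knapsack inequality, by $y_\ell=1$ for $\ell\in H$, and by $y_\ell=0$ for all $\ell\notin H$ with $\beta_\ell>\min_{\ell'\in H}\beta_{\ell'}$. For the correct choice of $H$ we have $\mathbf 1_A\in Y$, so we can compute $y\in Y$ satisfying (12).

Raise the coordinates of weight $0$ to $1$. While two coordinates $\ell$ and $\ell'$ are fractional, consider the line through $y$ with direction $\mathbf 1_{\{\ell\}}/\beta_\ell-\mathbf 1_{\{\ell'\}}/\beta_{\ell'}$. Move to one of the two endpoints of its intersection with the unit cube, with probabilities that keep the mean equal to $y$. The total weight does not change. By submodularity, $\mathbb E[U(R(y))]$ is convex along the line, so its expectation does not decrease.

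When at most one fractional coordinate remains, round it up. The resulting set $S'$ contains $H$ and exceeds the budget by at most $\min_{\ell\in H}\beta_\ell$. Removing any element of $H$ thus makes it feasible. By submodularity,

$$
\sum_{\ell\in H}\big(U(S')-U(S'\setminus\{\ell\})\big)\le U(S'),
$$

so the best removal loses at most a fraction $1/k\le\epsilon/4$ of the value. For a sufficiently small $\eta$, we obtain a feasible set of expected value at least $(1-\epsilon/2)B_p$. We conclude by repetition, as in the matroid case. □
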